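\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}[theorem]{Proposition}
\newcommand{\K}{\mathcal K}
\newcommand{\interior}{\operatorname{int}}

\title{A Correction and a Short Proof for an Online Interior-Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-page proof is given of an $O(\sqrt{T\log T})$ regret bound for online convex optimization with one linear system per round. Hazan and Megiddo stated this bound for gradient steps preconditioned by the Hessian of a self-concordant barrier. Their theorem is false as stated: the regret can be linear in $T$, even on a fixed square, with a fixed barrier, starting at the analytic center. We therefore prove a corrected theorem, in which the linear system has one more term and the starting point satisfies a condition that their proof uses implicitly. Neither change can be dropped. The result keeps their learning rate, covers every convex body and every self-concordant barrier, and lowers their constant from $9$ to $6$.
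\end{abstract}

\section{Introduction.}

Gradient methods for online convex optimization usually stay feasible by projecting, which can be expensive. Hazan and Megiddo \cite{HM} proposed to avoid projections by means of the update
\begin{equation}\label{eq:HM}
x_{t+1}=x_t-\eta\,[\nabla^2\beta(x_t)]^{-1}\nabla f_t(x_t),
\end{equation}
where $f_t$ is the latest cost function and $\beta$ is a self-concordant barrier for the decision set. The aim of this paper is a simple proof of their regret bound. That aim cannot be met literally, because the statement has counterexamples. We give the counterexamples, and a short proof of the same bound for a repaired method.

\subsection{Formal statement}

\subsection*{The game and its regret.}
Let $\K\subset\mathbb R^n$ be compact and convex, with nonempty interior and Euclidean diameter $\Delta$. In round $t=1,\dots,T$ a player chooses $x_t\in\K$ and then learns a differentiable convex cost $f_t$, whose gradients on $\K$ have Euclidean norm at most $G$. Write $g_t=\nabla f_t(x_t)$. The regret against $x^*\in\K$ is
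\[
R(x^*)=\sum_{t=1}^T\bigl[f_t(x_t)-f_t(x^*)\bigr].
\]

\subsection*{The claimed bound.}
Let $\vartheta$ be the parameter of the barrier, and put
\begin{equation}\label{eq:eta}
D=\sqrt{\vartheta\ln T+G\Delta},\qquad \eta=\frac{D}{\sqrt{10}\,G\Delta\sqrt T}.
\end{equation}
The main result of \cite{HM}, Theorem 5 there, asserts that if $\eta G\Delta\le\frac14$, then update \eqref{eq:HM} from an arbitrary $x_1$ guarantees
\begin{equation}\label{eq:claim}
R(x^*)\le 9\sqrt\vartheta\,G\Delta\sqrt{T\ln T}+9(G\Delta)^{3/2}\sqrt T
\qquad\text{for all }x^*\in\K.
\end{equation}
We assume $T\ge2$ throughout. (For $T=1$ and small $G\Delta$, no choice of $x_1$ guarantees \eqref{eq:claim}.)

\subsection{Previous algorithms and analyses}

\subsection*{The barrier as a link function.}
The analysis in \cite{HM} treats \eqref{eq:HM} as an approximate mirror-descent step. Two of its estimates are unjustified. First, Proposition 8 there bounds the spectral norm of a matrix $[\nabla^2\beta(x_t)]^{-1}\nabla^2\beta(y)-I$ by its eigenvalues, although this matrix need not be normal. Second, the final proof bounds an inner product with $\nabla\beta(x_1)$ by $G\Delta$, although $G$ controls only the gradients of the costs.

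\subsection*{Newton steps towards the regularized leader.}
Abernethy, Hazan and Rakhlin \cite[Algorithm 2]{AHR} take one damped Newton step per round on the barrier plus the scaled cumulative loss. Gatmiry and Mhammedi \cite{GM} develop this approach with approximate gradients and Hessians. The standard analysis, outlined in \cite[Section 3]{GM}, introduces the exact minimizers of these objectives, the Follow-The-Regularized-Leader (FTRL) points. It bounds their regret, shows that the Newton iterates remain close to them, and transfers the bound.

\subsection*{Accumulation of errors.}
Schlisselberg, Sherman, Koren and Mansour \cite{SSKM} show that approximation errors can compound in mirror descent, while FTRL tolerates them. Barakat et al.\ \cite{BKPPV} force linear regret by steering a gradient method around a closed path, for a metric that is not a Hessian. Our second counterexample also uses a closed path. Its metric is a Hessian, and the errors that compound are produced by \eqref{eq:HM} itself.

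\subsection{The contribution compared to previous work}

Theorem \ref{thm:main} proves \eqref{eq:claim}, with the learning rate \eqref{eq:eta}, after two changes:
\begin{enumerate}
\item[(i)] each step also cancels the linearization error of the preceding step;
\item[(ii)] the starting point satisfies $\|\nabla\beta(x_1)\|\le G$, as the analytic center (the minimizer of $\beta$) does. Other starting points are covered with an explicit extra term.
\end{enumerate}
Section \ref{sec:original} shows that \eqref{eq:claim} fails if either change is omitted. It also proves what can be recovered from our argument for the unchanged update.

The repaired algorithm is not new. Up to a linear term in the barrier, it is the undamped form of \cite[Algorithm 2]{AHR} and the exact form of \cite[Eq.~(1)]{GM}. The simplification lies in the analysis. The FTRL points never appear, so we need no bound on their regret, their stability or their distance from the iterates. One potential is summed along the points actually played, and its change in a round is bounded by convexity alone.

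The ingredients are familiar. Proposition \ref{prop:valid} is the classical estimate for a Newton step \cite{NN}, telescoping a regularized objective is standard for FTRL \cite{McM,Ora}, and moving the comparator off the boundary follows \cite{AHR}. All three steps are proved below.

\section{Preliminaries.}

\subsection*{Self-concordant barriers.}
A convex $C^3$ function $\beta:\interior\K\to\mathbb R$ is a \emph{$\vartheta$-self-concordant barrier} if it tends to infinity at the boundary and its restriction $\phi$ to any line satisfies
\[
|\phi'''|\le2(\phi'')^{3/2},\qquad (\phi')^2\le\vartheta\,\phi''.
\]
It is standard that $\nabla^2\beta\succ0$ and $\vartheta\ge1$, and that the logarithmic barrier of a polytope with $m$ inequalities admits $\vartheta=m$ \cite[Chapter 2]{NN}. The Bregman divergence is $B(u,x)=\beta(u)-\beta(x)-\nabla\beta(x)^\top(u-x)$.

\subsection*{The Dikin ellipsoid.}
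The local norm at $x\in\interior\K$ and its dual are
\[
\|h\|_x=\sqrt{h^\top\nabla^2\beta(x)h},\qquad \|g\|_x^*=\sqrt{g^\top[\nabla^2\beta(x)]^{-1}g}.
\]
We use the basic property of self-concordance \cite[Theorem 2.1.1]{NN}: if $\|h\|_x\le r<1$, then
\begin{equation}\label{eq:dikin}
x+h\in\interior\K
\quad\text{and}\quad
(1-r)^2\,\nabla^2\beta(x)\preceq\nabla^2\beta(x+h)\preceq(1-r)^{-2}\,\nabla^2\beta(x).
\end{equation}
In particular, $\|h\|_x<1$ puts both $x+h$ and $x-h$ in $\K$, so $\|h\|\le\Delta/2$. By duality,
\begin{equation}\label{eq:dual}
\|g\|_x^*\le\tfrac12\Delta\|g\|.
\end{equation}

\section{Algorithm and regret bounds}\label{sec:main}

\subsection{The algorithm and its guarantee.}

Write $H_t=\nabla^2\beta(x_t)$. The algorithm keeps a target $z_t$ for the gradient of the barrier.

\begin{algorithm}[H]
\caption{Interior-point step with error correction}\label{alg}
\begin{algorithmic}[1]
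\STATE Input: barrier $\beta$, learning rate $\eta>0$, point $x_1\in\interior\K$. Set $z_1=\nabla\beta(x_1)$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$, receive $g_t$, and set $z_{t+1}=z_t-\eta g_t$.
\STATE Solve $H_th_t=z_{t+1}-\nabla\beta(x_t)$ and set $x_{t+1}=x_t+h_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In terms of the error $e_t=\nabla\beta(x_t)-z_t$, the step is
\[
x_{t+1}=x_t-H_t^{-1}(\eta g_t+e_t).
\]
Deleting $e_t$ gives \eqref{eq:HM}. Thus the correction costs one gradient of $\beta$ per round and no further linear system.

\begin{theorem}\label{thm:main}
Let $a=\eta G\Delta\le\frac14$. From any $x_1\in\interior\K$, Algorithm \ref{alg} stays in $\interior\K$, and for all $x^*\in\K$,
\begin{equation}\label{eq:general}
\eta R(x^*)\le\vartheta\ln T+\Delta\|\nabla\beta(x_1)\|+Ta^2+\tfrac13 .
\end{equation}
In particular, if $\|\nabla\beta(x_1)\|\le G$ and $\eta$ is given by \eqref{eq:eta}, then
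\[
R(x^*)\le 6\sqrt\vartheta\,G\Delta\sqrt{T\ln T}+6(G\Delta)^{3/2}\sqrt T .
\]
\end{theorem}

\subsection{Validity.}

\begin{Prop}\label{prop:valid}
For every $t\le T$ we have $\|h_t\|_{x_t}\le a$, $\ x_{t+1}\in\interior\K$ and $\|e_{t+1}\|^*_{x_{t+1}}\le a/2$.
\end{Prop}

\begin{proof}
Since $e_1=0$, we may assume inductively that $\|e_t\|_{x_t}^*\le a/2$. Then \eqref{eq:dual} gives $\|h_t\|_{x_t}=\|\eta g_t+e_t\|^*_{x_t}\le a$, so $x_{t+1}\in\interior\K$. The next error is a Taylor remainder:
\[
e_{t+1}=\nabla\beta(x_t+h_t)-\nabla\beta(x_t)-H_th_t=\int_0^1\bigl[\nabla^2\beta(x_t+sh_t)-H_t\bigr]h_t\,ds .
\]
By \eqref{eq:dikin}, the symmetric matrix $H_t^{-1/2}\nabla^2\beta(x_t+sh_t)H_t^{-1/2}-I$ has norm at most $(1-sa)^{-2}-1$. Using \eqref{eq:dikin} again to change the base point,
\[
\|e_{t+1}\|^*_{x_{t+1}}\le\frac{\|e_{t+1}\|^*_{x_t}}{1-a}
\le\frac a{1-a}\int_0^1\bigl[(1-sa)^{-2}-1\bigr]ds=\frac{a^2}{(1-a)^2}\le\frac a2 . \qedhere
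\]
\end{proof}

\subsection{A bound for interior comparators.}

\begin{Prop}\label{prop:potential}
For every $u\in\interior\K$,
\[
\sum_{t=1}^T\eta g_t^\top(x_t-u)\le B(u,x_1)+Ta^2+\tfrac1{16}.
\]
\end{Prop}

\begin{proof}
Let $\Phi_t=\beta(u)-\beta(x_t)-z_t^\top(u-x_t)$, so that $\Phi_1=B(u,x_1)$. From $z_{t+1}=z_t-\eta g_t$ and the convexity of $\beta$,
\begin{align*}
\eta g_t^\top(x_t-u)+\Phi_{t+1}-\Phi_t
&=\beta(x_t)-\beta(x_{t+1})+z_{t+1}^\top h_t\\
&\le\bigl(z_{t+1}-\nabla\beta(x_t)\bigr)^\top h_t=\|h_t\|_{x_t}^2\le a^2 .
\end{align*}
After summing over $t$, it remains to check that $\Phi_{T+1}\ge-\frac1{16}$.

Write $x=x_{T+1}$ and $u=x+rv$, with $r\ge0$ and $\|v\|_x=1$. The convex function $\phi(s)=\beta(x+sv)-s\,z_{T+1}^\top v$ has $\phi'(0)=e_{T+1}^\top v\ge-\frac18$, and $\phi''\ge\frac14$ on $[0,\frac12]$ by \eqref{eq:dikin}. Thus $\phi'\ge-\frac18$ on $[0,\frac12]$ and $\phi'\ge0$ afterwards. Hence $\Phi_{T+1}=\phi(r)-\phi(0)\ge-\frac1{16}$.
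\end{proof}

\subsection{The final regret bound.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\phi(s)=\beta(x_1+s(x^*-x_1))$ for $0\le s<1$. If $\phi'(s)>0$, then on $[s,1)$ the function $1/\phi'$ stays positive and has derivative $-\phi''/(\phi')^2\le-1/\vartheta$. So in all cases $\phi'(s)\le\vartheta/(1-s)$. Integrating, the point $u=x_1+(1-\frac1T)(x^*-x_1)$ satisfies $\beta(u)-\beta(x_1)\le\vartheta\ln T$, and therefore
\[
B(u,x_1)\le\vartheta\ln T+\Delta\|\nabla\beta(x_1)\| .
\]
The costs are convex and $\|u-x^*\|\le\Delta/T$, so
\[
\eta R(x^*)\le\sum_{t=1}^T\eta g_t^\top(x_t-x^*)\le a+\sum_{t=1}^T\eta g_t^\top(x_t-u).
\]
Since $a+\frac1{16}\le\frac13$, Proposition \ref{prop:potential} gives \eqref{eq:general}.

For the learning rate \eqref{eq:eta} we have $Ta^2=D^2/10$, and $\frac13\le D^2/2$ because $D^2\ge\ln2$. If also $\|\nabla\beta(x_1)\|\le G$, then $R(x^*)\le1.6\,D^2/\eta\le6\,DG\Delta\sqrt T$. Finally, $D\le\sqrt{\vartheta\ln T}+\sqrt{G\Delta}$.
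\end{proof}

\section{The original statement}\label{sec:original}

The proof above uses nothing from this section, which explains why the statement had to change.

\subsection{The starting point cannot be arbitrary.}

\begin{Prop}\label{prop:start}
Let $\K=[0,1]$, $\beta(x)=-\ln x-\ln(1-x)$, $f_t(x)=1-x$ and $x_1=2^{-T}$. Every method whose steps satisfy $\|x_{t+1}-x_t\|_{x_t}\le1$ has $R(1)>T-1$.
\end{Prop}

\begin{proof}
Since $\beta''(x)\ge x^{-2}$, each step gives $x_{t+1}\le2x_t$. Hence $\sum_{t=1}^Tx_t<1$, and $R(1)=T-\sum_{t=1}^Tx_t$.
\end{proof}

The proposition applies to \eqref{eq:HM} by \eqref{eq:dual}, and to Algorithm \ref{alg} by Proposition \ref{prop:valid}. Here $\vartheta=2$ and $G=\Delta=1$. For $T=10^4$ all hypotheses of \cite[Theorem 5]{HM} hold and the right side of \eqref{eq:claim} is below $4800$, yet the regret exceeds $9999$.

\subsection{The correction cannot be omitted.}

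A good starting point does not rescue \eqref{eq:HM}, even if the learning rate is retuned and the constants may depend on the barrier.

\begin{Prop}\label{prop:square}
Let $\K=[-1,1]\times[0,2]$ and $G=1$. There are a $160$-self-concordant barrier for $\K$ and a constant $c>0$ such that the following holds for all large $T$ and all $\eta>0$ with $\eta G\Delta\le\frac14$. On some sequence of linear costs, update \eqref{eq:HM} started at the analytic center has regret at least $cT^{2/3}$. If $\eta\ge T^{-1/2}$, as is the case in \eqref{eq:eta}, the regret is at least $cT$.
\end{Prop}

\begin{proof}
\emph{The barrier.} In coordinates $(p,q)$, let
\[
\ell=-\ln(1-p^2)-\ln\bigl(q(2-q)\bigr),\qquad \psi=p^2\sin(\ln q),\qquad \beta=20\,\ell-\psi .
\]
Differentiate in a direction $(h_1,h_2)$ and put $r=\sqrt{\ell''}$. As $\ell$ is the logarithmic barrier of the square, $|\ell'|\le2r$ and $|\ell'''|\le2r^3$; also $|h_1|\le r$ and $|h_2|/q\le r$. The derivatives of orders $0,1,2,3$ are therefore bounded in absolute value by $1,2r,2r^2,0$ for $p^2$, and by $1,r,2r^2,4r^3$ for $\sin(\ln q)$. Leibniz's rule gives $|\psi'|\le3r$, $|\psi''|\le8r^2$ and $|\psi'''|\le22r^3$, so
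\[
|\beta'|\le43r,\qquad \beta''\ge12r^2,\qquad|\beta'''|\le62r^3 .
\]
Since $43^2\le160\cdot12$, $\ 62\le2\cdot12^{3/2}$ and $\psi$ is bounded, $\beta$ is a $160$-self-concordant barrier. Its gradient vanishes at $x_1=(0,1)$. On the axis $p=0$ its Hessian is diagonal, with $\beta_{qq}=20\bigl(q^{-2}+(2-q)^{-2}\bigr)\ge40$.

\emph{Small learning rates.} If $\eta<T^{-2/3}$, take $f_t(p,q)=q$. The iterates stay on the axis and descend by at most $\eta/40$ per round. So $q\ge\frac12$ in the first $\lceil T^{2/3}\rceil$ rounds, and the regret against $(0,0)$ is at least $T^{2/3}/2$.

\emph{The path.} Now let $\eta\ge T^{-2/3}$. A linear cost with gradient $g=\nabla^2\beta(x)(x-x')/\eta$ moves the iterate from $x$ to $x'$. Such a move is allowed if $\|g\|\le1$, and it contributes $g^\top(x-x_1)$ to $R(x_1)$. Put
\[
k=\lceil T/4\rceil,\qquad \xi=\frac\eta{100},\qquad \mu=\max\Bigl\{\frac\eta{1000},\frac{320}{\eta T}\Bigr\},
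\]
and choose $\varepsilon\in[\mu,e^{2\pi}\mu)$ with $\ln\varepsilon\in2\pi\mathbb Z$. For large $T$ we have $\varepsilon\le\frac12$. The path descends the axis from $x_1$ to $(0,\varepsilon)$ in $k$ moves and steps to $(\xi,\varepsilon)$. It then makes $T-2k-2\ge T/3$ jumps between the points $(\pm\xi,\varepsilon)$, steps back to $(0,\varepsilon)$, and retraces the descent.

\emph{Vertical moves.} Space the values of $1/q$ equally. Their gap is $d\le4/(\varepsilon T)\le\eta/80$. Adjacent heights $q>q'$ satisfy $q/q'=1+dq\le2$, so $q-q'=dqq'\le\eta(q')^2/40$. As $\beta_{qq}\le40/(q')^2$ at both points, the move is allowed in both directions. The two traversals together contribute
\[
\frac{q-q'}{\eta}\,\bigl[w(q')-w(q)\bigr],\qquad\text{where }w(q)=(1-q)\,\beta_{qq}(0,q).
\]
This is nonnegative, because $w$ decreases on $(0,1]$.

\emph{Horizontal moves.} At $(p,\varepsilon)$ with $|p|\le\xi$,
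\[
\beta_{pp}=\frac{40(1+p^2)}{(1-p^2)^2}\in[40,41],\qquad\beta_{pq}=-\frac{2p}\varepsilon .
\]
A jump from $p=\pm\xi$ to $-p$ uses $g=(2p/\eta)(\beta_{pp},-2p/\varepsilon)$. Its coordinates are at most $0.82$ and $0.4$ in absolute value, so the jump is allowed. It contributes
\[
\frac{2\xi^2\beta_{pp}}\eta+\frac{4\xi^2(1-\varepsilon)}{\eta\varepsilon}\ge\frac{\eta}{5000\,\varepsilon}.
\]
The step off the axis uses $g=(-0.4,0)$ and contributes zero. The step back uses half the gradient of a jump, so it is allowed and its contribution is positive. Altogether,
\[
R(x_1)\ge\frac{T\eta}{15000\,\varepsilon}\ge\frac{e^{-2\pi}\,T}{15000}\,\min\Bigl\{1000,\frac{\eta^2T}{320}\Bigr\},
\]
which gives both claims. (If $G$ is required to be attained, replace the last cost by a linear one with unit gradient. This changes the regret by at most $2\Delta$.)
\end{proof}

\subsection{What remains true of the unchanged update.}

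\begin{Prop}\label{prop:unchanged}
Let $x_t$ follow \eqref{eq:HM} with $a=\eta G\Delta\le\frac14$. Put $e_1=0$ and $e_{t+1}=\nabla\beta(x_{t+1})-\nabla\beta(x_t)+\eta g_t$. Then \eqref{eq:general} holds with $\Delta\sum_{t=1}^T\|e_t\|$ added to its right side.
\end{Prop}

\begin{proof}
Set $h_t=x_{t+1}-x_t$ and $z_t=\nabla\beta(x_t)-e_t$. Then $H_th_t=z_{t+1}-\nabla\beta(x_t)$ and $z_{t+1}=z_t-(\eta g_t-e_t)$. By \eqref{eq:dual}, $\|h_t\|_{x_t}\le a$, and the other conclusions of Proposition \ref{prop:valid} were derived from this alone. So Proposition \ref{prop:potential} holds with $\eta g_t-e_t$ in place of $\eta g_t$. Use $e_t^\top(x_t-u)\le\Delta\|e_t\|$ and conclude as before.
\end{proof}

The two unjustified estimates in \cite{HM} correspond to the conditions $\Delta\|e_t\|\le4a^2$ and $\|\nabla\beta(x_1)\|\le G$. Whenever these do hold, Proposition \ref{prop:unchanged} with the rate \eqref{eq:eta} gives $R(x^*)\le2D^2/\eta\le7DG\Delta\sqrt T$. This proves \eqref{eq:claim} for the unchanged update in that case.

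The rate in $T$ also survives for the logarithmic barrier of a fixed polytope $\{x:Ax\ge b\}$. For $A$ of full column rank, the supremum $\chi$ of $\|(A^\top WA)^{-1}A^\top W\|$ over positive diagonal matrices $W$ is finite \cite{Ste}. Let $s=Ax_t-b$, $W=\operatorname{diag}(s)^{-2}$ and $y=WAh_t$. Then $H_t=A^\top WA$, so $\|y\|\le\chi\eta G$, and $|s_iy_i|\le\|h_t\|_{x_t}\le\frac14$. The new slacks are $s_i(1+s_iy_i)$. Writing $A_i^\top$ for the rows of $A$, we get
\[
e_{t+1}=-\sum_i\frac{s_iy_i^2}{1+s_iy_i}\,A_i .
\]
Slacks are bounded on $\K$, so $\|e_{t+1}\|=O(\eta^2)$. With the rate \eqref{eq:eta} the regret is therefore $O(\sqrt{T\log T})$, where the constant now depends on $A$, $b$, $G$ and $x_1$.

\paragraph{Remark.}
A closing remark in \cite{HM} extends the bound to all subintervals of time, and this fails too. Use the interval and barrier of Proposition \ref{prop:start}, with $x_1=\frac12$, $\eta\le\frac14$ and $T$ divisible by $4$. Present the cost $x$ for $T/2$ rounds and $1-x$ afterwards. We have $\beta''\ge x^{-2}$ everywhere and $\beta''\le2x^{-2}$ on $(0,\frac12]$. So under \eqref{eq:HM}, $1/x_t$ rises by at least $\eta/2$ in each early round and falls by at most $\eta$ in each late round. Hence $x_t\le\frac12$ for $T/4$ rounds after the switch, and the regret on those rounds is at least $T/8$. We claim no subinterval bound for Algorithm \ref{alg}.

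\end{document}
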